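# OPTIMAL SAMPLING DESIGNS FOR LÉVY DENSITY ESTIMATION UNDER UNKNOWN PATH-DEPENDENT DRIFT AND VOLATILITY

Claude

*Autonomous unpublished manuscript*

We determine how accurately a Lévy density can be estimated at a nonzero point from $n$ observations in $[0,T]$, $1\le T\le n$, when the statistician chooses the observation times. The process is a $d$-dimensional Itô semimartingale with unknown bounded adapted drift and volatility. Its Lévy density is constant in time, is $O(1+|z|^{-d-2})$, and is $r$-Hölder near the point. For $r>1$, the minimax mean squared error over all estimators and all sequential randomized designs has the exact order
$$T^{-2r/(2r+d)}+\big(n^{-1}\log^2 n\big)^{2r/(2r+d+2)}.$$
A multiscale design drawn at random in advance attains this order. Without randomization the second term becomes $n^{-2r/(3r+d+2)}$. Uniformly distributed times also lose a power of $n$. The multiscale upper bound extends to a known Lipschitz state-dependent jump coefficient that is bi-Lipschitz in the mark and, under bounded moments, to coefficients of linear growth. Neither ergodicity nor finite jump activity is needed.

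*Key words and phrases:* Discrete observations, Itô semimartingale, Lévy density, minimax rate, multilevel method, randomization, sequential design.

## 1. Introduction

Let $X$ be a $k$-dimensional process on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$, satisfying
$$
dX_t=a_t\,dt+b_t\,dW_t+\int_{|z|\le1}c(X_{t-},z)(p-q)(dt,dz)+\int_{|z|>1}c(X_{t-},z)\,p(dt,dz).\tag{1.1}
$$
Here $W$ is a standard Brownian motion and $p$ is a Poisson random measure on $\mathbb R_+\times\mathbb R^d$ with intensity $q(dt,dz)=f(z)\,dz\,dt$, both relative to $(\mathcal F_t)$. The function $c$ is known. The progressively measurable processes $a$ and $b$ are unknown. We wish to estimate the Lévy density $f$ at a point $z_0\ne0$.

If the path is recorded on $[0,T]$ and $f$ has smoothness $r$, a kernel estimator has mean squared error (MSE) of order $T^{-2r/(2r+d)}$. Shimizu (2006) obtained the same bound from $n$ equidistant observations, for finite Lévy measures and Lipschitz Markov coefficients. His estimator treats large increments as jumps, following Shimizu and Yoshida (2006). It requires no knowledge of the continuous part and no ergodicity, but its sampling condition forces $n/T^3\to\infty$. That paper names the restriction on the design and the finiteness of the Lévy measure among its limitations.

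For Lévy processes the restriction has since been much relaxed. See Comte and Genon-Catalot (2011), Nickl et al. (2016) and Kato and Kurisu (2020), and Kappus (2018) for given irregular times. The weakest conditions come from inverting the Lévy–Khintchine formula, which is unavailable in (1.1). For the estimator of the Lévy distribution function that simply counts increments, Nickl et al. (2016) require $n/T^{3/2}\to\infty$ and explain why its bias prevents an improvement. Hoffmann and Vetter (2017) allow general adapted coefficients and estimate a weighted distribution function, small jumps included, from considerably denser samples. In all these papers the observation times are given.

We ask how many observations are needed to replace the continuous record when the continuous part is unknown, and where they should be placed. Suppose that $c(x,z)=z$, that $a$ and $b$ are bounded, and that $f$ satisfies the conditions of Section 2. In the range $n\ge T$, the following orders of $n$ are necessary and sufficient for the continuous-observation rate.

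| Target | Non-randomized designs | All designs |
|---|---|---|
| $f(z_0)$, with $r>1$ | $T^{1+(r+2)/(2r+d)}$ | $T^{1+2/(2r+d)}\log^2T$ |
| $\int\varphi f$, with $0\ne\varphi\in C_c^2(\mathbb R^d\setminus\{0\})$ | $T^{3/2}$ | $T\log^2T$ |

In both columns each time may depend on the preceding observations. Thus the familiar barrier $T^{3/2}$ applies to every non-randomized design and every estimator in this class. Randomization lowers it to $T\log^2T$.

The upper bound uses the multilevel Monte Carlo idea of Heinrich (1998) and Giles (2008). We measure the effect of halving the sampling step on a few randomly chosen intervals at each dyadic scale. The squared logarithm is the one in the borderline case of Giles's complexity theorem. Multilevel methods have been used to compute estimators from given data, for example by Chada et al. (2021). Here they determine which data are collected.

The main point of the lower bound is that no design and no estimator can remove this squared logarithm. We take a small part off each jump and restore it by a drift proportional to $1/s$, where $s$ is the time since the jump. This profile is scale invariant, so the information in one sampling interval has a bound that does not depend on the length of the interval. To our knowledge, neither this lower bound nor the gap between the two columns has appeared before.

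Section 2 gives the assumptions. Section 3 constructs the design and states its optimality, and Section 4 compares it with other designs. Section 5 concludes. The proofs are in Section 6 and Appendix A.

## 2. Notations and assumptions

Fix $z_0\ne0$, $r>0$ and $M\ge2$, and put $\delta_0=\min(1,|z_0|/2)$. We write $B(x,\rho)$ for a closed ball, $\|\cdot\|$ for the operator norm, and $\mathrm{KL}$ for the Kullback–Leibler divergence. The filtration satisfies the usual conditions. Constants $C$, and those implicit in $\asymp$, do not depend on $n$, $T$, the bandwidth or the design. Throughout, $n$ is sufficiently large and $1\le T\le n$.

**A 1.** $\int(1\wedge|z|^2)f(z)\,dz\le M$ and $f(z)\le M(1+|z|^{-d-2})$.

**A 2.** There is an $M$-Lipschitz function $w:\mathbb R^k\to[1,\infty)$ such that $|a_t|\le w(X_t)$ and $\|b_t\|\le w(X_t)$. Moreover $c(x,0)=0$, and
$$M^{-1}|z-z'|\le|c(x,z)-c(x,z')|\le w(x)|z-z'|,\qquad |c(x,z)-c(x',z)|\le M|z||x-x'|.$$

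**A 3.** $\sup_tE\,w(X_t)^j\le M_j$ for given finite constants $M_j$, $j\ge1$.

**A 4.** The $r$-Hölder norm of $f$ on $B(z_0,\delta_0)$ is at most $M$.

Let $\mathcal P$ be the class of processes (1.1) with $k=d$, $c(x,z)=z$, $|a_t|\le M$ and $\|b_t\|\le M$ that satisfy A 1. They satisfy A 2 and A 3 with $w\equiv M$, so no moment of $X$ is required. Let $\mathcal P_r$ be the subclass satisfying A 4.

*Remark 2.1.* With $w(x)=M(1+|x|)$, the assumptions cover the Lipschitz drift and diffusion coefficients of Shimizu (2006) under his moment condition. Our condition on $c$ is a uniform variant of his invertibility condition. It holds for $c(x,z)=\Gamma(x)z$ when $\Gamma$ is Lipschitz and its smallest singular value is bounded below. Unlike that paper, we allow infinite activity and infinite variation, and we exclude $z_0=0$.

A *design* is a sequence $0=t_0\le t_1\le\dots\le t_n\le T$ in which $t_i$ is a measurable function of $(U,X_{t_0},\dots,X_{t_{i-1}})$. The random seed $U$ is independent of $\mathcal F_\infty$. The data are $(U,X_{t_0},\dots,X_{t_n})$. A design is *non-randomized* if its times do not depend on $U$, and *preassigned* if they depend only on $U$. Define
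$$\mathcal R(n,T)=\inf_{\text{designs}}\ \inf_{\hat f}\ \sup_{\mathcal P_r}E|\hat f-f(z_0)|^2 .$$
Let $\mathcal R^\circ(n,T)$ be the same quantity for non-randomized designs.

## 3. The sampling design and optimal rate

### 3.1. Continuously observed case

Let $K$ be a Lipschitz function vanishing outside the unit ball. For $0<\delta\le\delta_0$, put
$$K_\delta(z)=\delta^{-d}K\Big(\frac{z-z_0}{\delta}\Big),\qquad f_T=\frac1T\int_0^T\!\!\int K_\delta(z)\,p(dt,dz).$$
This is the continuous-observation estimator of Shimizu (2006). We say that $K$ has order $r$ if $\int K=1$ and its moments of degrees $1,\dots,\lceil r\rceil-1$ vanish. In that case A 4, Taylor's formula and the variance formula for Poisson integrals give
$$E|f_T-f(z_0)|^2\le C\{\delta^{2r}+(T\delta^d)^{-1}\}.\tag{3.1}$$

### 3.2. Discretely observed case

We first turn $K_\delta$ into a function of an increment. With $\Lambda=M\operatorname{Lip}(K)\delta^{-d-1}$, use the extension formula of McShane (1934):
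$$\tilde K(x,y)=\sup_z\big(K_\delta(z)-\Lambda|y-c(x,z)|\big)_+-\sup_z\big(-K_\delta(z)-\Lambda|y-c(x,z)|\big)_+ .$$
By A 2,
$$
\begin{gathered}
\tilde K(x,c(x,z))=K_\delta(z),\qquad |\tilde K|\le C\delta^{-d},\qquad \operatorname{Lip}\tilde K(x,\cdot)\le C\delta^{-d-1},\\
\tilde K(x,y)\ne0\ \Longrightarrow\ |y|>\delta_0/M\ \text{ and }\ |y-c(x,z_0)|\le2w(x)\delta .
\end{gathered}\tag{3.2}
$$
For the last line, note that $\tilde K(x,y)\neq0$ implies $M|y-c(x,z)|<\delta-|z-z_0|$ for some $z$. Only (3.2) is used below, so in $\mathcal P$ one may take $\tilde K(x,y)=K_\delta(y)$ instead.

For an interval $I=(s,t]$ with halves $I'$ and $I''$, set
$$\tilde K_I=\tilde K(X_s,X_t-X_s),\qquad D_I=\tilde K_{I'}+\tilde K_{I''}-\tilde K_I .$$
Let $J=\lceil\log_2(3n)\rceil$ and $m=\lfloor n/(6J)\rfloor$. Let $\mathcal D_j$ be the partition of $(0,T]$ into intervals of length $h_j=2^{-j}T/\lfloor n/2\rfloor$. Then $h_J\le1/n$. The *multiscale design* has two parts.

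1. Observe $X$ at the endpoints of all intervals of $\mathcal D_0$.
2. For each $j=0,\dots,J-1$, draw $I_{j,1},\dots,I_{j,m}$ uniformly from $\mathcal D_j$, all draws being independent. Observe $X$ at their endpoints and midpoints.

The design is preassigned and uses at most $\lfloor n/2\rfloor+3Jm\le n$ positive times. It depends only on $n$ and $T$.

For $\sqrt{2/n}\le\delta\le\delta_0$, let $j_0\le J-1$ be the smallest $j$ with $h_j\le\delta^2$. Define
$$
\hat f_n=\hat A+\sum_{j=j_0}^{J-1}\frac1{mh_j}\sum_{i=1}^mD_{I_{j,i}},\qquad
\hat A=\begin{cases}T^{-1}\sum_{I\in\mathcal D_0}\tilde K_I,&j_0=0,\\[2pt](mh_{j_0})^{-1}\sum_{i=1}^m\tilde K_{I_{j_0,i}},&j_0\ge1.\end{cases}\tag{3.3}
$$

**THEOREM 3.1.** (Recovery of the continuous-observation estimator) *Assume A 1–A 3. For $\sqrt{2/n}\le\delta\le\delta_0$,*
$$E|\hat f_n-f_T|^2\le\frac{C\log^2n}{n\,\delta^{d+2}}.\tag{3.4}$$
*Suppose also that A 4 holds, that $K$ has order $r$, and that*
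$$\delta=\delta_0\max\{T^{-1/(2r+d)},(n^{-1}\log^2n)^{1/(2r+d+2)}\}.$$
*Then*
$$E|\hat f_n-f(z_0)|^2\le C\Big\{T^{-2r/(2r+d)}+\Big(\frac{\log^2n}{n}\Big)^{2r/(2r+d+2)}\Big\}.\tag{3.5}$$

*Remark 3.1.* Inequality (3.4) requires no smoothness of $f$. If $T\log^2n=o(n\delta^2)$, then $\sqrt{T\delta^d}(\hat f_n-f_T)\to0$ in $L^2$. At the usual bandwidth, $\hat f_n$ therefore inherits the risk constant and any limit law of $f_T$.

### 3.3. Optimality among all designs

Our main result shows that both terms of (3.5) are necessary, including the logarithm.

**THEOREM 3.2.** (Optimal rate over all designs) *For $r>1$,*
$$\mathcal R(n,T)\asymp T^{-2r/(2r+d)}+\Big(\frac{\log^2n}{n}\Big)^{2r/(2r+d+2)} .$$
*The lower bound holds even if $b$ is known to be the identity and the Lévy measure is known to be finite.*

An elementary argument gives the same powers for every $r$ when the coefficients are known.

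**PROPOSITION 3.1.** *Let $r>0$ and fix $\lambda\in\{0,1\}$. Consider $dX_t=-\lambda X_t\,dt+dW_t+dZ_t$, $X_0=0$, where $Z$ is a compound Poisson process. For every design and estimator, the MSE at $z_0$ is at least*
$$C^{-1}\{T^{-2r/(2r+d)}+n^{-2r/(2r+d+2)}\}$$
*for some smooth Lévy density that satisfies A 1 and A 4, has mass at most one, and is supported in a fixed compact set.*

For $\lambda=0$ these processes belong to $\mathcal P_r$, and for $\lambda=1$ they satisfy Shimizu's assumptions. Hence (3.5) is optimal up to its logarithmic factor also for $r\le1$, and also in the Markov model.

## 4. Comparison with other designs

**THEOREM 4.1.** (Optimal rate without randomization) *For every $r>0$,*
$$\mathcal R^\circ(n,T)\asymp T^{-2r/(2r+d)}+n^{-2r/(3r+d+2)} .$$
*This order is attained by equidistant observations on an initial part of $[0,T]$.*

The lower bound uses a volatility that depends on the observation schedule. It makes two different Lévy densities produce exactly the same increment law on every sampling interval that is not very short.

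Randomizing at a single scale is not enough either. Call a preassigned design *single-scale* if
$$E\,\#\{i:0<t_i-t_{i-1}<s\}\le n^2s/T\qquad\text{for all }s>0 .$$
Examples are a uniformly shifted grid, one uniform point in each cell of a grid, and $n$ independent uniform times. The last is Poisson sampling conditioned on the number of points.

**THEOREM 4.2.** *For $r>1$ there is $\varepsilon>0$ such that every single-scale design and every estimator satisfy*
$$\sup_{\mathcal P_r}E|\hat f-f(z_0)|^2\ge C^{-1}n^{-2r/(2r+d+2+\varepsilon)} .$$

Finally, fix a nonzero $\varphi\in C_c^2(\mathbb R^d\setminus\{0\})$. Define $\mathcal R_\varphi$ and $\mathcal R_\varphi^\circ$ as in Section 2, with target $\int\varphi f$ and class $\mathcal P$.

**THEOREM 4.3.** (Integral functionals) *We have*
$$\mathcal R_\varphi(n,T)\asymp\frac1T+\frac{\log^2n}{n},\qquad \mathcal R_\varphi^\circ(n,T)\asymp\frac1T+n^{-2/3}.$$
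*Under A 1–A 3, if $T\to\infty$ and $n/(T\log^2T)\to\infty$, the multiscale design admits an estimator $\hat\nu$ such that $\sqrt T(\hat\nu-\int\varphi f)$ converges in law to $N(0,\int\varphi^2f)$.*

The limiting variance is that of the empirical functional computed from the continuous record.

## 5. Conclusion

In the class $\mathcal P_r$ with $r>1$, the best design has been determined up to a constant factor in the risk. It can be drawn before the experiment begins, and reacting to the data does not improve its order. When the number of observations is the binding constraint, non-randomized designs and single-scale designs lose a power of $n$.

The lower bounds in Theorems 3.2 and 4.1–4.3 use path-dependent coefficients, and we do not claim them for time-homogeneous Lipschitz Markov coefficients. In that smaller model, and for $r\le1$, we have determined the optimal rate only up to the logarithmic factor. All results concern noise-free observations taken in chronological order, at times that can be arbitrarily close.

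## 6. Proofs

### 6.1. The proof of Theorem 3.1

For $I=(s,s+u]$, let $S_I=\int_I\int K_\delta\,dp$ and $R_I=\tilde K_I-S_I$. If $u\le\delta^2$, Lemma A.3 and A 3 give
$$ER_I^2\le Cu^2\delta^{-d-2},\qquad E\big(E[R_I\mid\mathcal F_s]\big)^2\le Cu^3\delta^{-2}.\tag{6.1}$$
Since $S_I$ is additive in $I$, we have $D_I=R_{I'}+R_{I''}-R_I$. Also $ES_I^2\le Cu\delta^{-d}$. Consequently
$$ED_I^2\le Cu^2\delta^{-d-2},\qquad E\tilde K_I^2\le Cu\delta^{-d}.\tag{6.2}$$

Condition on $\mathcal F_\infty$. The means of the terms in (3.3) telescope, so
$$E[\hat f_n\mid\mathcal F_\infty]=\frac1T\sum_{I\in\mathcal D_J}\tilde K_I=f_T+\frac1T\sum_{I\in\mathcal D_J}R_I .$$
The levels in the sum over $j$ are conditionally independent. By (6.2), each has expected conditional variance at most
$$(mh_j^2)^{-1}\max_{I\in\mathcal D_j}ED_I^2\le C(m\delta^{d+2})^{-1}.$$
The conditional variance of $\hat A$ is zero if $j_0=0$. Otherwise $h_{j_0}>\delta^2/2$, and (6.2) gives the same bound for $\hat A$. Therefore
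$$E\operatorname{Var}(\hat f_n\mid\mathcal F_\infty)\le\frac{CJ}{m\delta^{d+2}}\le\frac{C\log^2n}{n\delta^{d+2}}.$$

Next split each $R_I$ into $E[R_I\mid\mathcal F_s]$ and a martingale difference. Minkowski's inequality for the former, orthogonality for the latter, and (6.1) yield
$$E\Big(\frac1T\sum_{I\in\mathcal D_J}R_I\Big)^2\le\frac{Ch_J}{\delta^2}+\frac{Ch_J}{T\delta^{d+2}}\le\frac C{n\delta^{d+2}}.$$
This proves (3.4). Combining it with (3.1) gives (3.5). ∎

### 6.2. The hypotheses and the proof of Proposition 3.1

We use Le Cam's two-point bound. If two laws of the data have total variation distance at most $1/2$ and their targets differ by $\epsilon$, every estimator has MSE at least $\epsilon^2/8$ under one of them. By Pinsker's inequality the distance is at most $(\mathrm{KL}/2)^{1/2}$. See Tsybakov (2009, Chapter 2).

Fix a smooth $f_0$ with $0\le f_0\le1/2$ and $\int f_0\le1$ that is a positive constant on $B(z_0,\delta_0)$. Let $(\tau_l,\xi_l)$ be the atoms of a Poisson measure with intensity $f_0(z)\,dz\,dt$, independent of $W$. Fix a smooth vector field $\Psi$ with $|\Psi|\le1$, compactly supported in the open unit ball. For $\delta\le\delta_0$ and $\theta>0$, put
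$$B=B(z_0,\delta),\qquad\psi(z)=\Psi\Big(\frac{z-z_0}\delta\Big),\qquad\beta=\int_Bf_0\le1\wedge C\delta^d,\qquad\eta=\frac\theta\delta .$$

For small $\eta$ and $0\le t\le1$, the map $z\mapsto z-t\theta\psi(z)$ is a diffeomorphism of $B$ onto itself. It sends the uniform law on $B$ to a law with relative density $\ell$, where
$$|\ell-1|\le C\eta .\tag{6.3}$$
Let $f_1$ be the image of $f_0$ under this map with $t=1$. By the change of variables formula,
$$f_1(z)=f_0(z)\Big\{1+\eta\,\omega_\eta\Big(\frac{z-z_0}\delta\Big)\Big\},\tag{6.4}$$
where $\omega_\eta$ is supported in the unit ball and converges to $\operatorname{div}\Psi$, with all derivatives, as $\eta\to0$.

For the target $f(z_0)$, take $\Psi$ odd with $\operatorname{div}\Psi(0)\ne0$, and set
$$\theta=\kappa\delta^{r+1}\tag{6.5}$$
with a small constant $\kappa\in(0,1]$. Then $f_0$ and $f_1$ satisfy A 1 and A 4, and $|f_1(z_0)-f_0(z_0)|\ge\kappa\delta^r/C$.

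The two Poisson measures on $[0,T]$ have divergence at most
$$T\int(f_1-f_0)^2/f_0\le CT\eta^2\delta^d.\tag{6.6}$$
Taking $\delta=\delta_0T^{-1/(2r+d)}$ gives the lower bound $C^{-1}T^{-2r/(2r+d)}$ for every design, in both models of Proposition 3.1 and hence in $\mathcal P_r$. We call this the *horizon bound*.

For the proposition take $f_0$ compactly supported. Realize the jumps as $\xi_l$ under one hypothesis and as $\xi_l-\theta\psi(\xi_l)$ under the other. At each $t_i$, also reveal the atoms in $(t_{i-1},t_i]$, which have the same conditional law under both hypotheses.

Given the past and these atoms, $X_{t_i}$ is Gaussian with covariance $v_iI$, where $v_i=\int_0^{t_i-t_{i-1}}e^{-2\lambda s}ds$. The two means differ by $\theta\sum e^{-\lambda(t_i-\tau_l)}\psi(\xi_l)$, summed over the new atoms. Since $\int\psi f_0=0$, this difference has second moment $\theta^2v_i\int|\psi|^2f_0$ given the past. The chain rule gives $\mathrm{KL}\le n\beta\theta^2/2$. The choice $\delta=\delta_0n^{-1/(2r+d+2)}$ completes the proof. ∎

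### 6.3. An information bound for sequential designs

Fix $\gamma\in(0,1/5]$. For small $\theta$ put
$$L=\gamma\log(1/\theta),\qquad s_1=\theta^{1-\gamma},\qquad s_2=\theta^{1-2\gamma},$$
$$g(s)=\frac{\mathbf 1_{[\theta,s_1]}(s)}{Ls},\qquad G(s)=\int_s^\infty g .$$
Then $G(0)=1$ and $G(s_1)=0$. For $L\ge1$ we have $\int g^2\le1/\theta$. Since $G(s)-G(s+v)\le L^{-1}\log(1+v/s)$ and $\int_0^\infty\log^2(1+1/s)\,ds=\pi^2/3$,
$$\int_0^\infty\{G(s)-G(s+v)\}^2ds\le\min\Big(s_1,\frac{\pi^2v}{3L^2}\Big).\tag{6.7}$$

For $\vartheta\in\{0,\theta\}$ define
$$X^\vartheta_t=W_t+\sum_{\tau_l\le t}\{\xi_l-\vartheta\,\psi(\xi_l)G(t-\tau_l)\},\qquad t\ge0 .$$
The process $X^0$ has Lévy density $f_0$. The process $X^\theta$ has Lévy density $f_1$, and between jumps its drift is
$$\theta\sum_l\psi(\xi_l)g(t-\tau_l).\tag{6.8}$$
Call an atom *marked* if $\xi_l\in B$. Only marked atoms contribute to (6.8), each for a time at most $s_1$.

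**LEMMA 6.1.** *Let $\theta$ be sufficiently small and $\theta^{1-3\gamma}\le\delta^2$. For any design, let $n_*$ be the expected number, under $X^\theta$, of indices with $0<t_i-t_{i-1}<s_2$. The divergence of the law of the data under $X^\theta$ from that under $X^0$ satisfies*
$$\mathrm{KL}\le C\delta^d\theta^2\big(n\theta^\gamma+n_*L^{-2}\big)\le Cn\delta^d\theta^2L^{-2}.$$

PROOF. The second inequality follows from $\theta^\gamma=e^{-L}\le L^{-2}$. The assumptions give $\eta\le\theta^{1/2}$ and
$$\max(s_2/\delta^2,\ s_2^2/\theta,\ s_1/s_2,\ s_2)\le\theta^\gamma.\tag{6.9}$$
We compare the design with a more informative experiment made of rounds. A round gives free continuous observation after a marked atom, but it hides the time of an isolated atom.

*Step 1: definition of a round.* Start at time $0$ and request the time $u>0$. Put $v=u\wedge s_2$. Block $0$ is $(u-v,u]$, and block $j\ge1$ is $(u+(j-1)s_2,u+js_2]$. Let $u'$ be the right endpoint of the first block with no marked atom. Let $N$ be the number of marked atoms in $(u-v,u']$. The outcome of the round is
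$$O=\big(N,\ u',\ (X^\vartheta_t)_{u\le t\le u'}\big).$$
Denote its law by $Q_u^\vartheta$. The time $u'$ is a stopping time, and atoms before $u'$ produce no drift after $u'$.

The law of $(N,u')$ does not depend on $\vartheta$. Successive atoms counted by $N$ are at most $2s_2$ apart, so $P(N\ge j)\le\beta v(2\beta s_2)^{j-1}$ for $j\ge1$. Thus
$$P(N\ge1)\le\beta v,\qquad E[N^2;N\ge2]\le C(\beta s_2)^2.\tag{6.10}$$

*Step 2: information in a round.* We claim that
$$\mathrm{KL}(Q_u^\theta,Q_u^0)\le C\beta\theta^2\big(\theta^\gamma+L^{-2}\mathbf 1_{\{u<s_2\}}\big).\tag{6.11}$$
Condition on $(N,u')$. Reveal $W_u$, the unmarked atoms, and the marked atoms in $(0,u-v]$. These are independent of the remaining variables, and their laws and contributions to $O$ do not depend on $\vartheta$. Label the remaining $N$ atoms by $l=1,\dots,N$, and put
$$V_l=\xi_l-\vartheta\psi(\xi_l)G((u-\tau_l)_+),$$
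$$Y_s=W_{u+s}-W_u+\vartheta\sum_{l\le N}\psi(\xi_l)\int_u^{u+s}g(t-\tau_l)\,dt,\qquad0\le s\le u'-u .$$
The outcome is a function, the same under both hypotheses, of the revealed variables, $(V_l)$, $Y$, and those $\tau_l$ that exceed $u$. The case $N=0$ contributes no divergence.

If $N\ge2$, reveal all the times $\tau_l$. Given these, the $V_l$ are independent, and by (6.3) each contributes at most $C\eta^2$. The pair $(V_l,\tau_l)$ determines $\xi_l$, so $Y$ is then a Brownian motion with a deterministic drift. The Cameron–Martin formula bounds its contribution by $N^2\theta^2\int g^2/2$. By (6.9) and (6.10), the total contribution of this case is at most
$$C(\beta s_2)^2\theta^2(\delta^{-2}+\theta^{-1})\le C\beta\theta^{2+\gamma}.$$

If $N=1$, then $u'=u+s_2$ and the age $\alpha=u-\tau_1$ is uniform on $[0,v)$. We do not reveal it. Under $\vartheta=0$, $V_1$ is uniform on $B$ and $Y$ is an independent Brownian motion. Under $\vartheta=\theta$ and given $\alpha$, the variable $V_1$ has a relative density $\ell_\alpha$ satisfying (6.3). Given also $V_1$, the process $Y$ has a deterministic drift $\mathsf m_\alpha$, depending on $V_1$, with $|\mathsf m_\alpha(s)|\le\theta g(\alpha+s)$.

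Square the likelihood ratio of this mixture and integrate out $Y$, as in Ingster and Suslina (2003). The chi-square divergence of $(V_1,Y)$ then satisfies
$$1+\chi^2=E_0\,\frac1{v^2}\int_0^v\!\!\int_0^v\ell_\alpha(V_1)\ell_{\alpha'}(V_1)\exp\langle\mathsf m_\alpha,\mathsf m_{\alpha'}\rangle_{L^2}\,d\alpha\,d\alpha',$$
where $E_0$ refers to uniform $V_1$. The exponent is bounded in absolute value by
$$\theta^2\int_0^\infty g(\alpha+s)g(\alpha'+s)\,ds\le\theta\le1 .$$
The average $\bar\ell=v^{-1}\int_0^v\ell_\alpha\,d\alpha$ has $E_0\bar\ell=1$, so $E_0\bar\ell^{\,2}\le1+C\eta^2$. Using $e^x\le1+2|x|$ for $|x|\le1$, we obtain
$$\chi^2\le C\eta^2+\frac{C\theta^2}{v^2}\int_0^\infty\{G(s)-G(s+v)\}^2ds .$$
Now use $\mathrm{KL}\le\chi^2$ and $P(N=1)\le\beta v$. By (6.7), this case contributes at most
$$C\beta\theta^2\{s_2/\delta^2+\min(s_1/v,L^{-2})\}.$$
Together with (6.9), this proves (6.11).

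*Step 3: concatenation.* Fix $U$. Run a round up to the first positive time requested by the design. Its outcome answers that request and all further requests up to the end of the round. It therefore determines the next requested time, if there is one. Start a new round from the end of the preceding one, using the increments of the process, and continue in this way. At most $n$ rounds are needed.

The next value of $u$ and the final data are functions of the outcomes, and these functions do not depend on $\vartheta$. No drift is carried from one round to the next. By the strong Markov property of $W$ and the Poisson measure, each outcome has conditional law $Q_u^\vartheta$.

A round with $u<s_2$ either corresponds to a sampling interval counted by $n_*$, or follows a round with $N\ge1$. The expected number of the latter is at most $n\beta s_2\le n\theta^\gamma$. The chain rule, (6.11), the data processing inequality and integration over $U$ prove the lemma. ∎

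### 6.4. The proofs of Theorems 3.2 and 4.2

The drift (6.8) is not bounded, so we replace it by zero whenever its norm exceeds one. The modified process still has Lévy density $f_1$. In the form (1.1) it has $|a_t|\le2$ and $b_t=I$, so it belongs to $\mathcal P$.

Each term of (6.8) has norm at most $1/L$. The modification can therefore affect $[0,T]$ only if some marked atom in $[0,T]$ is followed by at least $\lfloor L\rfloor$ others within time $s_1$. This has probability at most
$$T\beta(\beta s_1)^{\lfloor L\rfloor}\le n\,\theta^{(1-\gamma)(L-1)}.\tag{6.12}$$
In every application below $\theta$ is at most a fixed negative power of $n$, so (6.12) tends to zero. The modification thus changes the law of the data by $o(1)$ in total variation, uniformly over designs.

Let $r>1$ and choose $\gamma\in(0,1/5]$ with $(1-3\gamma)(r+1)\ge2$. Then (6.5) implies $\theta^{1-3\gamma}\le\delta^2$.

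For Theorem 3.2 take $\delta=\delta_0(n^{-1}\log^2n)^{1/(2r+d+2)}$. Then $L\ge C^{-1}\log n$, and Lemma 6.1 gives
$$\mathrm{KL}\le C\kappa^2n\delta^{2r+d+2}/\log^2n\le C\kappa^2 .$$
For small $\kappa$, the two-point bound gives risk at least $\delta^{2r}/C$. The horizon bound supplies the other term, and Theorem 3.1 supplies the upper bound.

For Theorem 4.2 take $\varepsilon=\gamma/2$ and $\delta=\delta_0n^{-1/(2r+d+2+\varepsilon)}$. If $T\le\delta^{-2r-d}$, the horizon bound suffices. Otherwise $n_*\le n^2s_2\delta^{2r+d}$. Put $Q=n\delta^{2r+d+2}\le\delta^{-\gamma/2}$. Lemma 6.1 and (6.9) give
$$\mathrm{KL}\le C(Q\theta^\gamma+Q^2s_2/\delta^2)\le C\delta^{\gamma r}\to0 .$$
The risk is again at least $\delta^{2r}/C$. ∎

### 6.5. The proof of Theorem 4.1

*Upper bound.* Take $K\in C^2$ of order $r$, let $\tilde K(x,y)=K_\delta(y)$, and let $h\le\delta^2$. Observe with step $h$ up to time
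$$T'=h\min(n,\lfloor T/h\rfloor)\ge\tfrac12\min(nh,T).$$
Use the estimator $\sum_I\tilde K_I/T'$, summed over these intervals. The martingale decomposition of Section 6.1, with Lemmas A.3 and A.4, gives
$$E\Big|\frac1{T'}\sum_I\tilde K_I-\int K_\delta f\Big|^2\le C\Big(\frac1{T\delta^d}+\frac1{nh\delta^d}+\frac{h^2}{\delta^4}\Big).\tag{6.13}$$
Add the squared bias $C\delta^{2r}$. Then choose $h=\delta^{r+2}$ and $\delta=\delta_0\max(T^{-1/(2r+d)},n^{-1/(3r+d+2)})$.

*Lower bound.* Choose $f_0$ as in Section 6.2 and such that $f_0(z)\asymp(1+|z|)^{-d-1}$. Fix a smooth $\Theta_0$ supported in the unit ball. With $\Delta$ the Laplacian, now put
$$\Theta(z)=\eta\delta^2\Theta_0\Big(\frac{z-z_0}\delta\Big),\qquad f_1=f_0+\Delta\Theta .$$
For small $\eta$ we have $f_0/2\le f_1\le2f_0$, and the two densities have equal mass. Let $Z^i$ be compound Poisson with Lévy density $f_i$, and let $\mu_t^i$ be the density of $W_t+Z_t^i$. The next lemma reads a volatility off a prescribed flow of densities, in the manner of Dupire (1994).

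**LEMMA 6.2.** *There is a constant $C_1$ with the following property. For $C_1\eta\delta^2\le u\le1$ there is a scalar function $b_u(t,y)\in[1/2,2]$, Lipschitz in $y$ and jointly measurable in $(u,t,y)$, such that the solution of*
$$dY_t=b_u(t,Y_t)\,dW_t+dZ^1_t,\qquad Y_0=0,$$
*has density $\mu_u^0$ at time $u$.*

PROOF. The polynomial tails give $f_0*f_0\le Cf_0$. The convolution of $f_0$ with $N(0,tI)$ is comparable to $f_0$, uniformly in $t\le1$. Expanding in the number of jumps, we get
$$\mu_t^i\ge tf_0/C,\qquad f_0*\mu_t^i\le Cf_0\qquad(0<t\le1).\tag{6.14}$$
We have $\partial_t\mu^i=\mathcal A_i\mu^i$, where $\mathcal A_i\mu=\frac12\Delta\mu+f_i*\mu-(\int f_0)\mu$. Differentiating $\mu_s^1*\mu_{t-s}^0$ in $s$ gives
$$\mu_t^1-\mu_t^0=\Delta\int_0^t\Theta*\mu_s^1*\mu_{t-s}^0\,ds .$$

For $u/2\le t\le u$, set $\chi_t=2-2t/u$ and $\mu_t=\chi_t\mu_t^1+(1-\chi_t)\mu_t^0$. Then $\partial_t\mu_t=\mathcal A_1\mu_t-\Delta V_t$, with
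$$V_t=(1-\chi_t)\,\Theta*\mu_t^0+\frac2u\int_0^t\Theta*\mu_s^1*\mu_{t-s}^0\,ds .$$
Since $|\Theta|\le C\eta\delta^2f_0$, (6.14) gives $|V_t|/\mu_t\le C\eta\delta^2/u\le1/4$ for large $C_1$.

Define $b_u=1$ for $t<u/2$ and $b_u^2=1-2V_t/\mu_t$ afterwards. On $[u/2,u]$ we then have
$$\partial_t\mu_t=\tfrac12\Delta(b_u^2\mu_t)+f_1*\mu_t-\Big(\int f_1\Big)\mu_t,$$
which is the forward equation of $Y$.

On this interval every spatial derivative of $\mu_t$ and $V_t$ is bounded by a multiple of $f_0$, which may depend on $u$ and $\delta$. To see this, put the derivatives on the Gaussian factor or on $\Theta$. Hence $b_u$ is continuous there and has bounded spatial derivatives of all orders.

For $F\in C_c^\infty$, the function $v(t,y)=E[F(Y_u)\mid Y_t=y]$ is therefore a classical solution of the backward equation with bounded derivatives. This follows by differentiating the flow in $y$; the additive jumps do not appear in the differentiated equations. Integration by parts shows that $\int v(t,y)\mu_t(y)\,dy$ is constant on $[u/2,u]$. Since $Y_{u/2}$ has density $\mu_{u/2}^1=\mu_{u/2}$, we conclude that $EF(Y_u)=\int F\mu_u^0$. ∎

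Fix a non-randomized design. Put $h=C_1\eta\delta^2$, which is at most $1/2$ for small $\eta$. The first hypothesis is $W+Z^0$. The second is driven by $Z^1$ and is constructed recursively. At time $t_{i-1}$ the next length $u_i=t_i-t_{i-1}$ is known.

- If $u_i<h$, use unit volatility on this interval.
- Otherwise divide it into $\lceil u_i\rceil$ equal pieces. Their lengths lie in $[h,1]$, and we apply Lemma 6.2 to the increments on each.

Use unit volatility after $t_n$. The resulting volatility is adapted, and the process belongs to $\mathcal P$.

If $u_i\ge h$, the next observed increment has conditional density $\mu^0_{u_i}$ under both hypotheses. If $u_i<h$, its divergence is at most $h\int(f_1-f_0)^2/f_0$. Thus
$$\mathrm{KL}\le Cn\eta^3\delta^{d+2}.\tag{6.15}$$
Take $\Delta\Theta_0(0)\ne0$, $\eta=\kappa\delta^r$ and $\delta=\delta_0n^{-1/(3r+d+2)}$, with $\kappa$ small. Both hypotheses lie in $\mathcal P_r$, and the two-point bound gives risk at least $\delta^{2r}/C$. The horizon bound completes the proof. ∎

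### 6.6. The proof of Theorem 4.3

By a partition of unity, $\varphi$ is a finite sum of functions $K_\delta$ with $K\in C^2$, various centres, and fixed bandwidths. Let $\hat\nu$ be the sum of the corresponding estimators (3.3), all computed from the same design. By (3.4),
$$E\Big|\hat\nu-\frac1T\int_0^T\!\!\int\varphi\,dp\Big|^2\le\frac{C\log^2n}n .$$
The Poisson average has mean $\int\varphi f$ and variance $T^{-1}\int\varphi^2f$, and it obeys the central limit theorem. This gives the first upper bound and the limit law. The second upper bound follows from (6.13), with $h$ a small multiple of $n^{-1/3}$.

For the lower bounds choose $z_0$ with $\Delta\varphi(z_0)\ne0$. Such a point exists because a nonzero compactly supported function is not harmonic. Fix $\delta=\delta_0$. By integration by parts, we can choose $\Psi$ and $\Theta_0$ so that both $\operatorname{div}\Psi$ and $\Delta\Theta_0$ have nonzero integral against $\varphi(z_0+\delta\,\cdot)$. For small $\eta$, both constructions of $f_1$ then satisfy $|\int\varphi(f_1-f_0)|\ge\eta/C$. The three lower bounds follow from these choices, with $\kappa$ small:

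- $\eta=\kappa T^{-1/2}$ in (6.6) gives $1/T$.
- $\theta=\kappa n^{-1/2}\log n$ and $\gamma=1/5$ in Lemma 6.1, together with (6.12), give $n^{-1}\log^2n$.
- $\eta=\kappa n^{-1/3}$ in (6.15) gives $n^{-2/3}$ for non-randomized designs. ∎

## Appendix A

We assume A 1 and A 2, and write $E_\sigma$ for conditional expectation given $\mathcal F_\sigma$. For $F\in C^2_b(\mathbb R^k)$, Itô's formula shows that $F(X_t)-\int_0^t\mathcal L_sF\,ds$ is a local martingale, where, with $x=X_t$,
$$
\begin{aligned}
\mathcal L_tF={}&a_t\cdot\nabla F(x)+\tfrac12\operatorname{tr}\big(b_tb_t^\top\nabla^2F(x)\big)\\
&+\int\{F(x+c(x,z))-F(x)-\mathbf 1_{\{|z|\le1\}}\nabla F(x)\cdot c(x,z)\}f(z)\,dz .
\end{aligned}
$$

Given $y\in\mathbb R^k$ and $\rho>0$, put
$$\langle x\rangle=(\rho^2+|x-y|^2)^{1/2},\qquad H(x)=(\rho/\langle x\rangle)^{d+2}.$$
Call $F$ *admissible* if $|F|+\langle x\rangle|\nabla F|+\langle x\rangle^2\|\nabla^2F\|\le CH$. The function $H$ is admissible, as is any fixed $C_c^2$ function of $(x-y)/\rho$.

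By A 2, the set $\{z:|x+c(x,z)-y|\le R\}$ has diameter at most $2MR$. This, and summation over dyadic values of $R$, give
$$\operatorname{Leb}\{z:|x+c(x,z)-y|\le R\}\le CR^d,\qquad\int H(x+c(x,z))\,dz\le C\rho^d.\tag{A.1}$$

**LEMMA A.1.** *For admissible $F$,*
$$|\mathcal L_tF|\le C\{(1+w(y)^{d+2}\rho^{-2})H(X_t)+\rho^d\}.$$

PROOF. Let $x=X_t$ and $e=\min\{1,\langle x\rangle/(2w(x))\}$. Since $w$ is Lipschitz, $e^{-1}\le C(1+w(y)/\langle x\rangle)$. The drift and diffusion terms are at most $CH(x)e^{-2}$.

If $|z|\le e$, then $|c(x,z)|\le\langle x\rangle/2$, and Taylor's formula bounds the expression in braces by $CH(x)e^{-2}|z|^2$. If $|z|>e$, its last two terms are at most $CH(x)e^{-2}(1\wedge|z|^2)$. By A 1, these contributions integrate to at most
$$CH(x)e^{-2}\le C(1+w(y)^2\rho^{-2})H(x).$$
For the remaining term, A 1 and (A.1) give
$$\int_{|z|>e}|F(x+c(x,z))|f(z)\,dz\le Ce^{-d-2}\rho^d\le C\rho^d+Cw(y)^{d+2}\rho^{-2}H(x).\qquad∎$$

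**LEMMA A.2.** *Let $\sigma\le\tau\le\sigma+u$ be bounded stopping times. Then*
$$E_\sigma[1\wedge|X_\tau-X_\sigma|^2]\le Cw(X_\sigma)^{d+2}u.\tag{A.2}$$
*Suppose also that $u\le\delta^2\le1$, and that $y$ and $\rho\ge w(y)^{(d+2)/2}\delta$ are $\mathcal F_\sigma$-measurable. Then, for admissible $F$,*
$$|E_\sigma F(X_\tau)-F(X_\sigma)|\le Cu\{\delta^{-2}H(X_\sigma)+\rho^d\}.\tag{A.3}$$

PROOF. Given $y$ and $\rho$, Lemma A.1 shows that the local martingales involved are bounded on bounded intervals. For (A.2), take $y=X_\sigma$, $\rho=1$ and $F=H$, and use $1-H(x)\ge\frac12(1\wedge|x-y|^2)$.

In the second case Lemma A.1 gives $|\mathcal L_tF|\le C(\delta^{-2}H(X_t)+\rho^d)$. With $F=H$, Gronwall's inequality yields
$$E_\sigma H(X_{\sigma+t})\le C\{H(X_\sigma)+\delta^2\rho^d\}\qquad(t\le\delta^2).$$
Inserting this into $\int_0^uE_\sigma|\mathcal L_{\sigma+t}F|\,dt$ proves (A.3). ∎

**LEMMA A.3.** *Let $I=(s,s+u]$ with $u\le\delta^2$ and $\delta\le\delta_0$. For $j=1,2$,*
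$$E_s|R_I|^j\le Cw(X_s)^C\,u\,\delta^{d(1-j)}(u/\delta^2)^{j/2}.$$

PROOF. Take $s=0$, condition on $\mathcal F_0$, and put $x=X_0$. The symbol $\lesssim$ hides a factor $Cw(x)^C$. Set
$$y=x+c(x,z_0),\qquad\rho=\max\{2w(x),w(y)^{(d+2)/2}\}\,\delta,\qquad\epsilon=\delta_0/(2M).$$
Then $w(y)\lesssim1$, $\delta\le\rho\lesssim\delta$, and $|y-x|\ge4\epsilon$. By (3.2), the function $\Phi(x')=\tilde K(x,x'-x)$ vanishes outside $B(y,\rho)\setminus B(x,2\epsilon)$.

Let $\sigma=\inf\{t:|X_t-x|>\epsilon\}$. By (A.2),
$$P(\sigma\le u)\lesssim u,\qquad E[|X_t-x|^2;t<\sigma]\lesssim t.\tag{A.4}$$
We also have
$$E[H(X_\sigma);\sigma\le u]\lesssim u\delta^d.\tag{A.5}$$
Indeed, if $X_\sigma\in B(x,2\epsilon)$, then $H(X_\sigma)\lesssim\delta^{d+2}$ and (A.4) applies. Otherwise $X$ jumps at $\sigma$ by more than $\epsilon$. The mark then satisfies $|z|\gtrsim1$, so $f(z)\lesssim1$, and the compensation formula and (A.1) apply.

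An atom with $K_\delta(z)\ne0$ moves $X$ by more than $2\epsilon$, so it cannot occur before $\sigma$. Hence $R_I=0$ on $\{\sigma>u\}$. On $\{\sigma\le u\}$, let $\zeta$ be the mark at time $\sigma$, with $\zeta=0$ if there is none. Write
$$R_I=\{\Phi(X_\sigma)-K_\delta(\zeta)\}+\{\Phi(X_u)-\Phi(X_\sigma)\}-S_{(\sigma,u]}=:R_1+R_2+R_3,$$
and set the three terms to zero on $\{\sigma>u\}$.

The term $R_1$ vanishes unless $\zeta\in B(z_0,\delta)$ or $X_{\sigma-}+c(X_{\sigma-},\zeta)\in B(y,\rho)\setminus B(x,2\epsilon)$. By (A.1) these marks form a set of volume $\lesssim\delta^d$. On this set $1\lesssim|z|\lesssim1$, and so $f\lesssim1$. Since $K_\delta(\zeta)=\tilde K(x,c(x,\zeta))$, A 2 and (3.2) give $|R_1|\lesssim\delta^{-d-1}|X_{\sigma-}-x|$. The compensation formula and (A.4) yield
$$E|R_1|^j\lesssim\delta^{d-j(d+1)}\int_0^uE[|X_t-x|^j;t<\sigma]\,dt\lesssim\delta^{d-j(d+1)}u^{1+j/2},$$
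which is the required bound.

For $R_2$, suppose first that $|X_\sigma-y|<2\rho$. Then $H(X_\sigma)\ge1/C$ and $w(X_\sigma)\lesssim1$. We use $|R_2|\le C\delta^{-d-1}(1\wedge|X_u-X_\sigma|)$ and (A.2).

Otherwise $|R_2|\le C\delta^{-d}\mathbf 1_{B(y,\rho)}(X_u)$. We then use (A.3) with a smooth cutoff equal to one on $B(y,\rho)$ and to zero at distance $2\rho$ or more from $y$. In both cases
$$E_\sigma|R_2|^j\lesssim\delta^{-jd}(u/\delta^2)^{j/2}\{H(X_\sigma)+\delta^d\}.$$
Now (A.4) and (A.5) give the required bound.

Finally, $E_\sigma|R_3|^j\le Cu\delta^{d(1-j)}$ by the moment formulas for Poisson integrals. Multiplying by $P(\sigma\le u)\lesssim u$ and using $u\le(u/\delta^2)^{j/2}$ finishes the proof. ∎

**LEMMA A.4.** *In the class $\mathcal P$, let $K\in C^2$ and $\tilde K(x,y)=K_\delta(y)$. For $I=(s,s+u]$ with $u\le\delta^2$,*
$$|E_sR_I|\le Cu^2\delta^{-2}.$$

PROOF. Keep the preceding notation, now with $w\equiv M$. The function $\delta^d\Phi$ is admissible, so (A.3)–(A.5) give
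$$|E\Phi(X_u)-E\Phi(X_{u\wedge\sigma})|\le Cu^2\delta^{-2}.$$

For $t<\sigma$ we have $\mathcal L_t\Phi=A(X_t)$, where $A(x')=\int\Phi(x'+z)f(z)\,dz$. For $x'\in B(x,2\epsilon)$, only $|z|\ge\delta_0/2$ contributes to this integral. Hence the derivatives of $A$ of order $j\le2$ are at most $C\delta^{-j}$ on that ball.

Multiply $A$ by a smooth cutoff that equals one on $B(x,\epsilon)$ and is supported in $B(x,2\epsilon)$, and call the product $\bar A$. Then $|\bar A|\le C$ and $|\mathcal L_t\bar A|\le C\delta^{-2}$. By Itô's formula and (A.4),
$$E\Phi(X_{u\wedge\sigma})=\int_0^uE[\bar A(X_t);t<\sigma]\,dt=uA(x)+O(u^2\delta^{-2}).$$
Since $ES_I=uA(x)$, the lemma follows. ∎
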